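# SHARP EXPONENTS FOR THE SPLIT FEASIBILITY ITERATION AND STEEPEST DESCENT WITH BOUNDED STEPS IN $L^p$ SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiple-sets split feasibility problem in reflexive, smooth and strictly convex Banach spaces is equivalent to a fixed point problem. We study the plain iteration of the fixed point operator, with no hybrid projection. Its speed is controlled by a constant $\mu_X\in[0,1]$ that measures the asymmetry of the duality mapping. For a consistent problem whose squared residual has a Lipschitz gradient, slowly decreasing steps give the residual bound $O(n^{-1/(2+2\mu_X)+\varepsilon})$ for every $\varepsilon>0$. In every infinite-dimensional $L^p$ with $1<p<\infty$ and $p\neq2$, no choice of bounded steps improves this exponent, and the iterates can tend to infinity. In the same spaces, the best exponent for steepest descent on smooth convex functions and for the proximal point method, with bounded steps and an attained minimum, is $1/(1+2\mu_X)$. In $L^4$ the two exponents are $4/9$ and $4/5$, against $1/2$ and $1$ in Hilbert spaces.

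**Keywords.** Split feasibility problem; Duality mapping; Steepest descent; Proximal point method; Rate of convergence.

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, assumed throughout to be reflexive, smooth and strictly convex. The multiple-sets split feasibility problem (MSSFP) asks for a point $x\in X$ with

$$x\in C_i\quad\text{and}\quad A_ix\in Q_i,\qquad i=1,\dots,m. \tag{1.1}$$

Here $C_i\subseteq X$ and $Q_i\subseteq Y$ are nonempty closed convex sets, and $A_i:X\to Y$ are bounded linear operators. The case $m=1$ goes back to Censor and Elfving [4]. We call the problem *consistent* if its solution set $\mathscr S$ is nonempty.

For $m=1$ and Hilbert spaces, two basic methods are the CQ algorithm of Byrne [3] and the iteration of Wang [16],

$$x_{n+1}=x_n-r_n\big[(I-P_C)x_n+A^*(I-P_Q)Ax_n\big], \tag{1.2}$$

where $P_C$ and $P_Q$ are metric projections. For a consistent problem and a small constant step, the iterates of (1.2) never move away from a solution. The violation of the constraints is then $O(n^{-1/2})$.

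In Banach spaces, Schöpfer, Schuster and Louis [13] used Bregman projections, and Takahashi [14] used a hybrid method. Wang [17, 18] carried over (1.2) by means of the duality mappings. Put

$$Gx=\sum_{i=1}^m\big(J_X(I-P_{C_i})x+A_i^*J_Y(I-P_{Q_i})A_ix\big),\qquad W_r=I-rJ_X^{-1}G .$$

It is shown in [18] that $\mathscr S=\operatorname{Fix}(W_r)$ for consistent problems. That paper notes that metric projections lack the descent property of Bregman projections. Its algorithms use $W_r$ only to construct a half-space, and then project $x_0$ onto the intersection of two half-spaces. This leaves open the behavior of the direct analogue of (1.2),

$$x_{n+1}=W_{r_n}x_n. \tag{1.3}$$

Iteration (1.3) is steepest descent in the norm of $X$. The usual rates for such methods assume bounded sublevel sets, or involve the largest distance from a sublevel set to the minimizers [2, 8]. A consistent MSSFP provides no such bound. The loss of Fejér monotonicity in general norms is also the subject of [12], for a different method.

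For greedy algorithms and boosting, one can do without such a bound by trading the decrease of the objective against the growth of the iterates. This idea is due to DeVore and Temlyakov [6]; see also [11, 15]. For matching pursuit, which has a quadratic objective and exact line search, the sharp exponent was found by Klusowski and Siegel [9]. To our knowledge, the corresponding exponent for convex problems in $L^p$ has not been determined for any $p\in(1,\infty)$ other than $2$.

The purpose of this paper is to determine it. The answer depends on the constant

$$\mu_X=\sup\{-\langle J_Xx,y\rangle\langle J_Xy,x\rangle:\ \|x\|\le1,\ \|y\|\le1\}. \tag{1.4}$$

In Section 3 we find a substitute for the missing descent property. In Section 4 we use it to show that, for consistent problems with a smooth squared residual, (1.3) attains every residual exponent below $1/(2+2\mu_X)$.

Section 5 contains the main construction. In infinite-dimensional $L^p$, $p\ne2$, this exponent cannot be exceeded with bounded steps, and the iterates can tend to infinity. This happens even when $m=1$ and $Y$ is a Hilbert space. In particular, the hybrid step in [17, 18] cannot simply be deleted.

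In Section 6 we obtain the sharp exponent $1/(1+2\mu_X)$ in the same spaces for steepest descent and the proximal point method with bounded steps. Thus the classical $O(1/n)$ rate of these methods fails in all of these spaces.

## 2. Preliminaries

NOTATION: $J$ is the normalized duality mapping of the space at hand. Under our assumptions it is a bijection onto the dual space and is the Gâteaux derivative of $\frac12\|\cdot\|^2$. Its inverse is the duality mapping of the dual [5]. We write $s^{\langle q\rangle}=|s|^q\operatorname{sgn}s$, and $a\asymp b$ if $a/b$ lies between two positive constants. For steps $r_n>0$ we put

$$t_n=r_0+\dots+r_{n-1}.$$

Always $1<p<\infty$.

**Definition 2.1.** The *asymmetry constant* of $X$ is the number $\mu_X$ in (1.4). We write $\mu_p$ for the asymmetry constant of the two-dimensional space $\ell_p^2$.

Clearly $0\le\mu_X\le1$ and $\mu_X=\mu_{X^*}$. In a Hilbert space, $\mu_X=0$. The case $\sigma=1$ of the next lemma is an instance of the semigroup estimate of Lumer and Phillips [10].

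**Lemma 2.1.** *Let $\|v\|=1$ and $Vy=\langle Jv,y\rangle v$. Let $0<\sigma\le1$ and $\nu=\mu_X+1/\sigma-1$. Then*

$$\|I-tV\|\le(1-\sigma t)^{-\nu},\qquad 0\le t<1/\sigma .$$

*Proof.* The operator $V$ is a projection of norm one. The curve $y(s)=y-(1-e^{-s})Vy$ satisfies $y'(s)=-Vy(s)$. Hence

$$\frac{d}{ds}\,\frac12\|y(s)\|^2=-\langle Jv,y(s)\rangle\langle Jy(s),v\rangle\le\mu_X\|y(s)\|^2 .$$

So $\|y(s)\|\le e^{\mu_Xs}\|y\|$, which is the claim for $\sigma=1$. In general,

$$\|I-tV\|\le(1-\sigma t)^{-\mu_X}+(1-\sigma)t\le(1-\sigma t)^{-\mu_X}e^{(1-\sigma)t}\le(1-\sigma t)^{-\nu}.\qquad\square$$

For $0<\lambda<1$ and $a,b>0$, put

$$h=(1-\lambda)b-\lambda a,\qquad q=\lambda a^{p-1}-(1-\lambda)b^{p-1},\qquad d=\lambda a^p+(1-\lambda)b^p. \tag{2.1}$$

Test (1.4) on $x=(\lambda^{1/p},(1-\lambda)^{1/p})$ and the normalization of $y=(-ax_1,bx_2)$. This gives

$$hq/d\le\mu_p. \tag{2.2}$$

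**Lemma 2.2.**

1. *If $X$ is an $L^p$ space of dimension at least two, then $\mu_X=\mu_p$.*
2. *If $p\ne2$, then $\mu_p>0$. Moreover, $\mu_p\to1$ as $p\to1$ or $p\to\infty$.*
3. *$\mu_4=\mu_{4/3}=1/8$.*

*Proof.* (1) Since $X$ contains $\ell_p^2$ isometrically, $\mu_X\ge\mu_p$. Conversely, let $x,y$ be unit vectors. We may assume that $h:=\langle Jx,y\rangle>0$. Regard $Z=y/x$ as a random variable for the probability density $|x|^p$. Then

$$\mathbb EZ=h,\qquad \mathbb EZ^{\langle p-1\rangle}=\langle Jy,x\rangle,\qquad \mathbb E|Z|^p\le1 .$$

Let $\Phi(s)=\mu_p|s|^p+hs^{\langle p-1\rangle}$. By the definition of $\mu_p$, the expectation of $\Phi$ is nonnegative under every two-point distribution with mean $h$. That is,

$$\frac{-\Phi(s)}{h-s}\le\frac{\Phi(t)}{t-h}\qquad(s<h<t).$$

Also $\Phi(h)\ge0$. So there is a number $c$ with $\Phi(s)\ge c(s-h)$ for all $s$. Thus $\mathbb E\Phi(Z)\ge0$, which gives $-h\langle Jy,x\rangle\le\mu_p$.

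(2) Choose $a,b$ with $(b/a)^{p-1}<b/a$, and choose $\lambda/(1-\lambda)$ strictly between these two numbers. Then $h,q>0$, so $\mu_p>0$ by (2.2). For $\lambda=1/p$, $a=p^{2/p}$ and $b=1$, we have $hq/d\to1$ as $p\to\infty$. Duality gives the limit as $p\to1$.

(3) By the proof of (1) and scaling, $\mu_4$ is the supremum of $-\mathbb EZ^3/\mathbb EZ^4$ over $\mathbb EZ=1$. The identity

$$\tfrac18s^4+s^3-8(s-1)=\tfrac18(s^2+4s-8)^2$$

shows that this supremum is at most $1/8$. Equality holds for the distribution with mean $1$ on the points $-2\pm2\sqrt3$. The value of $\mu_{4/3}$ follows by duality. $\square$

**Lemma 2.3.** *Let $p\neq2$. There are $\lambda,a,b$ such that $h,q>0$ in (2.1), and $\gamma=d/q$ satisfies*

$$\mu_p=h/\gamma,\qquad a<\gamma,\qquad (p-1)(b-h)<\gamma+h. \tag{2.3}$$

*Proof.* Let $x,y$ be unit vectors of $\ell_p^2$ that attain (1.4). As $\mu_p>0$, the numbers $x_1y_1$ and $x_2y_2$ are nonzero and have opposite signs. After changing the sign of $y$ and the order of the coordinates, we have $\langle Jx,y\rangle>0$ and $x_1y_1<0$. Put $\lambda=|x_1|^p$, $a=-y_1/x_1$ and $b=y_2/x_2$. Then $h,q>0$ and equality holds in (2.2). Also $d>aq$.

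By (2.2), the derivatives of $\log(hq/d)$ in $b$ and in $\lambda$ vanish. These two conditions can be written as

$$\frac1h=\frac{(p-1)b^{p-2}}q+\frac{pb^{p-1}}d,\qquad \frac{b-h}h=\frac{b^{p-1}}q+\frac{b^p}d .$$

Dividing them gives $b-h=b(\gamma+b)/((p-1)\gamma+pb)$. Equivalently,

$$(p-1)(b-h)=\frac b{\gamma+b}\,(\gamma+h)<\gamma+h.\qquad\square$$

## 3. Reformulation for MSSFP

Define the *residual* $\rho$ and the function $f$ by

$$\rho(x)=\Big(\sum_{i=1}^m\big(\operatorname{dist}(x,C_i)^2+\operatorname{dist}(A_ix,Q_i)^2\big)\Big)^{1/2},\qquad f=\tfrac12\rho^2 .$$

**Lemma 3.1.** *The function $\rho$ is convex and vanishes exactly on $\mathscr S$. The function $f$ has Gâteaux derivative $G$. In particular, $Gx/\rho(x)\in\partial\rho(x)$ for $x\notin\mathscr S$.*

*Proof.* The function $\rho$ is the Euclidean norm of a vector of nonnegative convex functions, so $\rho$ and $f$ are convex. We have

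$$f(x+y)\le\frac12\sum_{i=1}^m\big(\|x+y-P_{C_i}x\|^2+\|A_i(x+y)-P_{Q_i}A_ix\|^2\big), \tag{3.1}$$

with equality at $y=0$. The right side has derivative $Gx$ at $y=0$. A continuous convex function that is touched from above by a Gâteaux differentiable function has the same derivative at the point of contact. $\square$

A differentiable convex function $\varphi$ is *$L$-smooth* if

$$\varphi(x+y)\le\varphi(x)+\langle\varphi'(x),y\rangle+\tfrac L2\|y\|^2\qquad(x,y\in X).$$

This holds if $\varphi'$ is $L$-Lipschitz. We call the MSSFP $L$-smooth if $f$ is. In $L^s$ with $2\le s<\infty$, the function $\frac12\|\cdot\|^2$ is $(s-1)$-smooth [19]. By (3.1), every MSSFP between two such spaces is $L$-smooth for some $L$. If all $C_i=X$, only $Y$ needs to be such a space.

The next lemma replaces the descent property. The distance to a solution may increase, but its product with a power of the objective cannot.

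**Lemma 3.2.** *Let $\varphi:X\to[0,\infty]$ be convex, with $\varphi(z)=0$ and $0<\varphi(x)<\infty$. Let $x^+=x-\tau J^{-1}g$, where $\tau>0$.*

1. *Suppose that $g\in\partial\varphi(x)$ and $\varphi(x^+)\le\varphi(x)-\sigma\tau\|g\|^2$, where $0<\sigma<1$. Then $\|x^+-z\|\le(1+1/\sigma)\|x-z\|$, and with $\nu=\mu_X+1/\sigma-1$,*
$$\varphi(x^+)^\nu\,\|x^+-z\|\le\varphi(x)^\nu\,\|x-z\|. \tag{3.2}$$
2. *If $g\in\partial\varphi(x^+)$ and $\varphi(x^+)>0$, then (3.2) holds with $\nu=\mu_X$.*

*Proof.* In both cases $\langle g,x-z\rangle>0$. Let $V$ be the operator of Lemma 2.1 for $v=J^{-1}g/\|g\|$. Then

$$x^+-z=(I-tV)(x-z),\qquad t=\frac{\tau\|g\|^2}{\langle g,x-z\rangle}.$$

In case (1), $\langle g,x-z\rangle\ge\varphi(x)$, so $1-\sigma t\ge\varphi(x^+)/\varphi(x)$. In particular $t\le1/\sigma$, which gives the first claim. Inequality (3.2) is trivial if $\varphi(x^+)=0$. Otherwise it follows from Lemma 2.1.

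In case (2), we have $\langle g,x-z\rangle\ge\varphi(x^+)+\tau\|g\|^2$ and $\varphi(x)\ge\varphi(x^+)+\tau\|g\|^2$. Hence

$$1-t\ge\frac{\varphi(x^+)}{\varphi(x^+)+\tau\|g\|^2}\ge\frac{\varphi(x^+)}{\varphi(x)}.$$

Now apply Lemma 2.1 with $\sigma=1$. $\square$

## 4. An Algorithm for MSSFP

**Algorithm 4.1.** Fix $x_0\in X$ and $\sigma\in(0,1)$. For $n\ge0$, let $x_{n+1}=W_{r_n}x_n$, where $r_n>0$ is any number such that

$$f(x_{n+1})\le f(x_n)-\sigma r_n\|Gx_n\|^2. \tag{4.1}$$

By Lemma 3.1, every sufficiently small $r_n$ satisfies (4.1). A step can therefore be found by halving a trial value, without knowing any $\|A_i\|$.

**Theorem 4.1.** *Suppose that the MSSFP is consistent. Let $\{x_n\}$ come from Algorithm 4.1 with $x_0\notin\mathscr S$. Fix $z\in\mathscr S$ and put*

$$R=\|x_0-z\|,\qquad \nu=\mu_X+\frac1\sigma-1,\qquad \Theta_n=1+\frac{2\sigma\rho(x_0)^2}{R^2}\,t_n .$$

*Then, for all $n$,*

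$$\rho(x_n)\le\rho(x_0)\,\Theta_n^{-\frac1{2+2\nu}},\qquad \|x_n-z\|\le\frac{3R}\sigma\,\Theta_n^{\frac\nu{2+2\nu}} .$$

*Proof.* Write $\rho_n=\rho(x_n)$. The sequence is constant once $\rho_n=0$, so for the first estimate we consider only positive residuals. By (4.1),

$$\rho_{n+1}\le\rho_n-\sigma r_n\|Gx_n\|^2/\rho_n .$$

Lemma 3.2(1) applies with $\varphi=\rho$, $g=Gx_n/\rho_n$ and $\tau=r_n\rho_n$. It yields

$$\|x_n-z\|\le R(\rho_0/\rho_n)^\nu. \tag{4.2}$$

By Lemma 3.1, $\|Gx_n\|\,\|x_n-z\|\ge\rho_n^2$. So $e_n=\rho_n^2/\rho_0^2$ satisfies

$$e_{n+1}\le e_n\big(1-2\sigma\rho_0^2R^{-2}r_n\,e_n^{1+\nu}\big).$$

Since $(1-s)^{-(1+\nu)}\ge1+s$ on $[0,1)$, we obtain

$$e_{n+1}^{-(1+\nu)}\ge e_n^{-(1+\nu)}+2\sigma\rho_0^2R^{-2}r_n .$$

Summation proves the first estimate.

For the second, fix $n\ge1$ and put $\epsilon=\rho_0\Theta_n^{-1/(2+2\nu)}$. Let $k$ be the first index with $\rho_k\le\epsilon$. Then $1\le k\le n$. By Lemma 3.2(1), and by (4.2) at the index $k-1$,

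$$\|x_k-z\|\le(1+1/\sigma)R\,\Theta_n^{\nu/(2+2\nu)} .$$

By (4.1) and the Cauchy–Schwarz inequality,

$$\|x_n-x_k\|\le\sum_{j=k}^{n-1}r_j\|Gx_j\|\le\epsilon\sqrt{\frac{t_n}{2\sigma}}\le\frac R{2\sigma}\,\Theta_n^{\nu/(2+2\nu)} .$$

Adding the last two bounds finishes the proof. $\square$

**Corollary 4.1.** *Suppose that the MSSFP is consistent and $L$-smooth, and let $\{x_n\}$ satisfy (1.3).*

1. *If $r_n\equiv r<2/L$, then $\rho(x_n)=O(n^{-1/(2+2\nu)})$ with $\nu=\mu_X+rL/(2-rL)$.*
2. *If $r_n=1/\log(n+2)$, then for every $\varepsilon>0$,*
$$\rho(x_n)=O\big(n^{-\frac1{2+2\mu_X}+\varepsilon}\big),\qquad \|x_n\|=O\big(n^{\frac{\mu_X}{2+2\mu_X}+\varepsilon}\big).$$

*Proof.* Condition (4.1) holds whenever $\sigma\le1-r_nL/2$. This proves (1). In (2), each $\sigma<1$ is admissible from some index on, and $t_n\asymp n/\log n$ for large $n$. Apply Theorem 4.1 from that index, with $\sigma$ close to $1$. $\square$

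**Remark 4.1.** Using the triangle inequality in place of Lemma 2.1 amounts to replacing $\mu_X$ by $1$. That is the argument of [6, 11, 15], and it gives only the exponents below $1/4$.

## 5. Sharpness in $L^p$ Spaces

We now show that both exponents in Corollary 4.1(2) are best possible.

**Theorem 5.1.** *Let $X$ be an infinite-dimensional $L^p$ space with $p\ne2$, and let $Y=\ell_2$. There is a bounded linear operator $A:X\to Y$ with the following property. For all $\varepsilon,\bar r>0$, there are a number $\kappa>\max\{0,\mu_p-\varepsilon\}$, a closed convex cone $Q\subseteq Y$ and a point $x_0\in X$ such that iteration (1.3), applied with $m=1$, $C_1=X$, $A_1=A$ and $Q_1=Q$, satisfies*

$$\rho(x_n)\asymp(1+t_n)^{-\frac1{2+2\kappa}},\qquad \|x_n\|\ge c\,(1+t_n)^{\frac\kappa{2+2\kappa}}$$

*for every sequence of steps in $(0,\bar r]$. The constants, including $c>0$, do not depend on the steps.*

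This problem is consistent, since $0$ solves it, and it is $\|A\|^2$-smooth.

The proof builds a convex function whose steepest descent path is a polygon. Each vertex is a shifted and enlarged copy of the preceding one, and each edge nearly realizes the supremum (1.4). We then show that the polygon is stable under small errors.

Until the last step of the proof of Theorem 5.1, let $X=\ell_p(\Gamma)$, where $\Gamma=\mathbb Z\cup\{*\}$. Define the shift $T$ on $X$ and on $X^*$ by

$$(Ty)(k)=y(k-1)\quad(k\in\mathbb Z),\qquad (Ty)(*)=y(*).$$

It is an invertible isometry, it preserves the pairing, and it commutes with $J$.

**Lemma 5.1.** *Given $\varepsilon>0$, there are $\bar x\in X$, $\Lambda>1$ and $\theta\in(0,1/\Lambda)$ such that*

$$u=\Lambda T\bar x-\bar x,\qquad g=-u^{\langle p-1\rangle},\qquad w=g-\theta Tg,\qquad \psi(k)=\langle g,T^k\bar x\rangle$$

*have the following properties.*

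1. *The sequence $g$ decays exponentially on $\mathbb Z$, and the number $\kappa>0$ defined by $\Lambda=(\theta\Lambda)^{-\kappa}$ exceeds $\mu_p-\varepsilon$.*
2. *We have $\psi(1)=\theta\psi(0)>0$, and for some $c_0>0$,*
$$\Delta(k):=\theta^k\psi(0)-\psi(k)\ge c_0(1+\theta^k),\qquad k\in\mathbb Z\setminus\{0,1\}.$$
3. *We have $\langle w,u\rangle=-\langle w,\bar x\rangle<0$ and $\langle w,Tu\rangle<0$.*
4. *The projection $\Pi y=y-\frac{\langle w,y\rangle}{\langle w,u\rangle}u$ maps $\bar x$ to $\Lambda T\bar x$. For some $K$, we have $\|(T^{-1}\Pi)^j\|\le K\Lambda^j$ for all $j\ge0$.*

*Proof.* Take $\lambda,a,b,h,\gamma$ from Lemma 2.3. For small $\delta>0$ put

$$\Lambda=1+\delta h,\qquad \alpha=\frac\Lambda{1-\delta a}>1,\qquad \beta=\frac\Lambda{1+\delta b}<1 .$$

Let $\bar x(k)=\alpha^k$ for $k\le0$, let $\bar x(k)=\beta^k$ for $k\ge0$, and let $\bar x(*)=\zeta\ge0$. Then

$$u(k)=-\delta a\,\bar x(k)\ \ (k\le0),\qquad u(k)=\delta b\,\bar x(k)\ \ (k\ge1),\qquad u(*)=(\Lambda-1)\zeta .$$

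We set $\theta=\psi(1)/\psi(0)$. We first fix $\delta$ with $\zeta=0$, and then take $\zeta>0$ small.

*Step 1: choice of $\delta$.* Let $\zeta=0$. Put $M_-=\sum_{k\le0}\bar x(k)^p$ and $M_+=\sum_{k\ge1}\bar x(k)^p$. As $\delta\to0$,

$$p\delta M_-\to\frac1{h+a}=\frac1{(1-\lambda)(a+b)},\qquad p\delta M_+\to\frac1{b-h}=\frac1{\lambda(a+b)} .$$

So $M_-/(M_-+M_+)\to\lambda$. Hence $\psi(0)=\delta^{p-1}(M_-a^{p-1}-M_+b^{p-1})>0$ for small $\delta$. Since $\Lambda\psi(1)-\psi(0)=\langle g,u\rangle=-\|u\|^p$, we get

$$\theta\Lambda=1-\delta\,\frac{M_-a^p+M_+b^p}{M_-a^{p-1}-M_+b^{p-1}}=1-\delta\gamma+o(\delta).$$

Therefore $\kappa\to h/\gamma=\mu_p$. Up to terms $o(\delta)$, the logarithms of $\theta$, $\alpha^{-1}$ and $\beta^{p-1}$ are

$$-\delta(\gamma+h),\qquad-\delta(a+h),\qquad-\delta(p-1)(b-h).$$

By (2.3), we can fix $\delta$ so that $0<\theta\Lambda<1$, property (1) holds, and

$$\theta<\min\{\alpha^{-1},\beta^{p-1}\}. \tag{5.1}$$

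*Step 2: the sign of $\Delta$ when $\zeta=0$.* From the definition of $\bar x$,

$$\psi(k+1)-\alpha^{-1}\psi(k)=(\beta^{-1}-\alpha^{-1})\sum_{i>k}g(i)\bar x(i-k),$$

$$\psi(k+1)-\beta^{-1}\psi(k)=(\alpha^{-1}-\beta^{-1})\sum_{i\le k}g(i)\bar x(i-k).$$

For $k\ge0$, the first sum is a constant multiple of $\beta^{(p-1)k}$. For $k\le0$, the second is a constant multiple of $\alpha^{(p-1)k}$. With $(S\psi)(k)=\psi(k+1)$, it follows that

$$(S-\beta^{p-1})(S-\alpha^{-1})\psi(k)=0\qquad(k\ge0), \tag{5.2}$$

$$(\alpha^{p-1}-S)(\beta^{-1}-S)\psi(k)=0\qquad(k\le-1). \tag{5.3}$$

By (5.1) and $\theta<1$, both difference operators send $\theta^k$ to a positive multiple of itself. So they give positive values on $\Delta$ in the stated ranges. Recall that $\Delta(0)=\Delta(1)=0$.

Backward induction gives $(\beta^{-1}-S)\Delta(k)>0$ for $k\le-1$, and then $\Delta(k)>0$ for $k\le-1$. Forward induction gives $(S-\alpha^{-1})\Delta(k)>0$ for $k\ge1$, and then

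$$\Delta(k)\ge\alpha^{2-k}\Delta(2)>0\qquad(k\ge2).$$

Since $\theta<\alpha^{-1}$, this also shows that $\psi(k)<0$ for all large $k$.

*Step 3: the extra coordinate.* Passing from $\zeta=0$ to $\zeta>0$ subtracts the constant $(\Lambda-1)^{p-1}\zeta^p$ from $\psi$. The numbers $\theta$ and $\kappa$ depend continuously on $\zeta$. So $\psi(0)>0$, $0<\theta\Lambda<1$ and (1) persist for small $\zeta$.

There is an integer $k_0$, independent of small $\zeta$, with the following two properties. For $k\le-k_0$, we have $\Delta(k)\ge\frac12\theta^k\psi(0)$, because $\psi$ is bounded. For $k\ge k_0$, we have $\Delta(k)\ge(\Lambda-1)^{p-1}\zeta^p$, by the end of Step 2. The finitely many remaining $\Delta(k)$ with $k\ne0,1$ stay positive by continuity. Thus (2) holds for each small $\zeta>0$.

Next,

$$\langle w,\bar x\rangle=\theta\Delta(-1),\qquad\langle w,T\bar x\rangle=0,\qquad\langle w,T^2\bar x\rangle=-\Delta(2).$$

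These identities give (3) and $\Pi\bar x=\bar x+u=\Lambda T\bar x$.

*Step 4: the powers of $T^{-1}\Pi$.* For $k\ge0$ put

$$\chi_k=\langle T^kw,u\rangle=\Lambda\psi(1-k)-(1+\theta\Lambda)\psi(-k)+\theta\psi(-1-k).$$

By (5.3) and Step 3, this sequence satisfies the linear recurrence with characteristic roots $\beta$, $\alpha^{1-p}$ and $1$. The root $1$ is not needed when $\zeta=0$. Therefore, for $|s|<1$,

$$\chi(s):=\sum_{k\ge0}\chi_ks^k=\frac{N(s)}{(1-\beta s)(1-\alpha^{1-p}s)(1-s)} .$$

Here $N$ is a polynomial of degree at most two that depends continuously on $\zeta$. It satisfies $N(0)=\chi_0\ne0$, and $N(1)=0$ when $\zeta=0$.

The series $\sum_{k\ge0}\Lambda^{-k}T^{-k}u$ telescopes to $\Lambda T\bar x$. So $\chi(1/\Lambda)=0$, and

$$N(s)=\chi_0(1-\Lambda s)(1-\Lambda's),$$

where $\Lambda'\to1$ as $\zeta\to0$. Fix $\zeta>0$ so small that also $|\Lambda'|<\Lambda$. Then the Taylor coefficients of $1/\chi$ are $O(\Lambda^k)$.

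Let $\Pi_j=T^j\Pi T^{-j}$. Given $y_0\in X$, define $y_{j+1}=\Pi_jy_j=y_j+d_jT^ju$. Then $(T^{-1}\Pi)^jy_0=T^{-j}y_j$. The relations $\langle T^jw,y_{j+1}\rangle=0$ read

$$\sum_{i=0}^j\chi_{j-i}\,d_i=-\langle T^jw,y_0\rangle .$$

The right sides are bounded by $\|w\|\|y_0\|$. Inverting this convolution gives $|d_j|\le C\Lambda^j\|y_0\|$. Summing over $j$ proves (4). $\square$

With these data, define

$$\ell_j=\theta^jT^jg,\qquad F(x)=\sup_{j\ge0}\langle\ell_j,x\rangle .$$

Since $\ell_j\to0$, the function $F$ is the support function of the compact convex set

$$\Big\{\sum_j\lambda_j\ell_j:\ \lambda_j\ge0,\ \sum_j\lambda_j\le1\Big\}.$$

In particular, $F$ is convex, nonnegative and $\|g\|$-Lipschitz, and $F(0)=0$. Call $j$ *active* at $z$ if $\langle\ell_j,z\rangle=F(z)$. If $F(z)>0$, then $\partial F(z)$ is the convex hull of the active $\ell_j$.

**Lemma 5.2.** *There is $\eta\in(0,1)$ with the following property. Let $x_0=\bar x$, and suppose that for $0\le n<N$,*

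$$x_{n+1}=x_n-\tau_nJ^{-1}\xi_n,\qquad \xi_n\in\partial F(z_n),\qquad\|z_n-x_n\|\le\eta,\qquad0\le\tau_n\le\eta. \tag{5.4}$$

*Put $s_N=\tau_0+\dots+\tau_{N-1}$. Then, whenever $\|z-x_N\|\le\eta$,*

$$F(z)\asymp(1+s_N)^{-\frac1{1+2\kappa}},\qquad\|z\|\asymp(1+s_N)^{\frac\kappa{1+2\kappa}} .$$

*The constants depend only on the data of Lemma 5.1.*

*Proof.* All constants below depend only on those data, and not on $j$ or $\eta$. Put

$$v_j=\Lambda^jT^j\bar x,\qquad u_j=T^ju,\qquad w_j=T^jw,\qquad \Pi_j=T^j\Pi T^{-j}.$$

Then $v_{j+1}=v_j+\Lambda^ju_j=\Pi_jv_j$ and $\ell_j-\ell_{j+1}=\theta^jw_j$. Since $J^{-1}g=-\|u\|^{p-2}u$, the vector $-J^{-1}\ell_j$ is a positive multiple of $u_j$. Every step in (5.4) has length at most $\eta\|g\|$.

*Step 1: active indices near the polygon.* We have

$$\langle\ell_j-\ell_i,v_j\rangle=\theta^i\Lambda^j\Delta(j-i),\qquad\langle\ell_j-\ell_i,v_{j+1}\rangle=\theta^i\Lambda^{j+1}\Delta(j+1-i).$$

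If $|i-j|\ge2$, both numbers are at least $c_0\theta\Lambda^j(\theta^i+\theta^j)$. The second obeys this bound for $i=j-1$ as well. On the other hand, $\|\ell_j-\ell_i\|\le(\theta^i+\theta^j)\|g\|$. Also $\langle\ell_j,\cdot\rangle\ge(\theta\Lambda)^{j+1}\psi(0)$ on $[v_j,v_{j+1}]$.

Hence there is $R_1>0$ such that, for every $j\ge0$:

- **(a)** If $\operatorname{dist}(z,[v_j,v_{j+1}])\le R_1\Lambda^j$, then only $j-1$, $j$ and $j+1$ can be active at $z$. Moreover, $F(z)\asymp(\theta\Lambda)^j$ and $\|z\|\asymp\Lambda^j$.
- **(b)** If $\|z-v_{j+1}\|\le R_1\Lambda^j$, then only $j$ and $j+1$ can be active at $z$.

Choose $R_2>0$ with $R_2\|\Pi\|\le R_1/2$ and $R_2\|w\|\le\langle w,\bar x\rangle/2$.

We divide the iteration into stages. Let $n_0=0$, and let $n_{j+1}$ be the first index $n>n_j$ with $\langle w_j,x_n\rangle<-\eta\|w\|$. Stage $j$ consists of the indices $n_j\le n<n_{j+1}$. The last stage may be unfinished, and the arguments below then apply up to the index $N$. We prove by induction that, for small $\eta$,

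$$\|x_{n_j}-v_j\|\le R_2\Lambda^j. \tag{5.5}$$

This is trivial for $j=0$. Assume it up to $j$.

*Step 2: motion along an edge.* By (5.5), $\langle w_j,x_{n_j}\rangle\asymp\Lambda^j$, and this number exceeds $\eta\|w\|$ for small $\eta$. Let $p_j=\Pi_jx_{n_j}$. The segment $[x_{n_j},p_j]$ has direction $u_j$ and length $\asymp\Lambda^j$. Its endpoints are within $R_1\Lambda^j/2$ of $v_j$ and $v_{j+1}$, respectively.

Suppose that $x_n$ lies on this segment and $\langle w_j,x_n\rangle>\eta\|w\|$. Then $\langle w_j,z_n\rangle>0$, so $j+1$ is not active at $z_n$. If $j\ge1$, then $\langle w_{j-1},u_j\rangle<0$ by Lemma 5.1(3). So $\langle w_{j-1},x_n\rangle<-\eta\|w\|$, and $j-1$ is not active at $z_n$ either. By (a), $\xi_n=\ell_j$, and the step is a nonnegative multiple of $u_j$.

The iterates therefore follow this line until the first index $n'$ with $\langle w_j,x_{n'}\rangle\le\eta\|w\|$. At that index $|\langle w_j,x_{n'}\rangle|\le C\eta$. Since $\langle w_j,p_j\rangle=0$ and $\langle w_j,u_j\rangle=\langle w,u\rangle\ne0$, we get $\|x_{n'}-p_j\|\le C\eta$.

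*Step 3: passing a vertex.* Suppose that (b) applies to $z_n$. Then $\xi_n=\theta^jT^j(\theta Tg+sw)$ for some $s\in[0,1]$. By the monotonicity of $J^{-1}$,

$$\langle w_j,J^{-1}\xi_n\rangle\ge\theta^j\langle w,J^{-1}(\theta Tg)\rangle=c_1\theta^j, \tag{5.6}$$

where $c_1=-\theta\|u\|^{p-2}\langle w,Tu\rangle>0$. Also $\|\xi_n\|\le\theta^j\|g\|$. So such a step lowers $\langle w_j,\cdot\rangle$ by at least $c_1/\|g\|$ times its length.

For $n'\le n<n_{j+1}$, the total drop of $\langle w_j,\cdot\rangle$ from $x_{n'}$ to $x_n$ is at most $2\eta\|w\|$. By induction on $n$, the path from $x_{n'}$ to $x_n$ has length at most $2\eta\|w\|\|g\|/c_1$, and

$$\|z_n-v_{j+1}\|\le R_1\Lambda^j/2+C\eta\le R_1\Lambda^j .$$

So (b) keeps applying. The last step of the stage adds at most $\eta\|g\|$ to the length. Thus, if stage $j$ finishes,

$$\|x_{n_{j+1}}-\Pi_jx_{n_j}\|\le C_0\eta. \tag{5.7}$$

*Step 4: accumulation of errors.* Put $y_i=T^{-i}x_{n_i}$. By (5.7), $\|y_{i+1}-T^{-1}\Pi y_i\|\le C_0\eta$ for $i\le j$. Since $y_0=\bar x$ and $T^{-1}\Pi\bar x=\Lambda\bar x$, Lemma 5.1(4) gives

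$$\|x_{n_{j+1}}-v_{j+1}\|=\|y_{j+1}-\Lambda^{j+1}\bar x\|\le C_0K\eta\sum_{i=0}^j\Lambda^i\le\frac{C_0K\eta}{\Lambda-1}\,\Lambda^{j+1}.$$

For small $\eta$, independent of $j$, this is (5.5) for $j+1$.

*Step 5: the duration of a stage.* Throughout stage $j$ we have $\|\xi_n\|\asymp\theta^j$, by Step 2 and (5.6). A finished stage has path length $\asymp\Lambda^j$, so its $\tau_n$ have sum $\asymp(\Lambda/\theta)^j$. The upper bound also holds for an unfinished stage. If $N$ belongs to stage $j$, it follows that

$$1+s_N\asymp(\Lambda/\theta)^j=(\theta\Lambda)^{-(1+2\kappa)j}.$$

By Steps 2 and 3, (a) applies to every $z$ with $\|z-x_N\|\le\eta$. This proves both estimates. $\square$

It remains to realize (5.4) by a metric projection in a Hilbert space. Let $H=\ell_2(\Gamma)$ and set $|*|=0$. Define the bounded operator $B:X\to H$ by $(Bx)(k)=x(k)/(1+|k|)$. Put

$$\tilde\ell_j(k)=(1+|k|)\ell_j(k),\qquad b_j(k)=(1+|k|)^2\ell_j(k),\qquad\tilde F(y)=\sup_{j\ge0}\langle\tilde\ell_j,y\rangle .$$

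Since $g$ decays exponentially, $\|\tilde\ell_j\|_H+\|b_j\|_X=O((1+j)^2\theta^j)$. Moreover, $B^*\tilde\ell_j=\ell_j$, $Bb_j=\tilde\ell_j$ and $F=\tilde F\circ B$. The function $\tilde F$ is convex, nonnegative and Lipschitz.

**Lemma 5.3.** *Suppose that $Bx-y\in c\,\partial\tilde F(y)$, where $x\in X$, $y\in H$ and $c\ge0$. Then there are $z\in X$ and $\xi\in\partial F(z)$ such that*

$$Bz=y,\qquad B^*(Bx-y)=c\,\xi,\qquad\|z-x\|\le c\,\sup_j\|b_j\| .$$

*Proof.* Write $Bx-y=c\tilde\xi$ with $\tilde\xi\in\partial\tilde F(y)$. As for $F$, we have $\tilde\xi=\sum_j\lambda_j\tilde\ell_j$ with $\lambda_j\ge0$ and $\sum_j\lambda_j\le1$. Take $z=x-c\sum_j\lambda_jb_j$ and $\xi=B^*\tilde\xi$. $\square$

*Proof of Theorem 5.1.* Identify $Y$ with the Hilbert space $H\oplus\mathbb R$. For a small $\omega>0$, let

$$Ax=(Bx,0),\qquad Q=\{(y,t):t\ge\omega\tilde F(y)\},\qquad x_0=\bar x .$$

Then $P_QAx=(y,\omega\tilde F(y))$, where $y$ minimizes $\|Bx-y\|^2+\omega^2\tilde F(y)^2$. Hence $Bx-y\in\omega^2\tilde F(y)\,\partial\tilde F(y)$. Lemma 5.3 provides $z$ and $\xi\in\partial F(z)$ with

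$$Gx=\omega^2F(z)\,\xi,\qquad\|z-x\|\le C\omega^2F(z),\qquad\omega F(z)\le\rho(x)\le\omega F(x). \tag{5.8}$$

The last inequality holds because $(Bx,\omega F(x))\in Q$. So (1.3) has the form of the recursion in (5.4), with $\tau_n=r_n\omega^2F(z_n)$.

We check the two smallness conditions in (5.4) by induction. If they hold before the index $n$, then $F(x_n)\le C$ by Lemma 5.2. By (5.8), $\|z_n-x_n\|\le C\omega^2$ and $\tau_n\le C\bar r\omega^2$. Both are at most $\eta$ once $\omega$ is fixed small enough.

Lemma 5.2 and (5.8) now give

$$\rho(x_n)\asymp(1+s_n)^{-\frac1{1+2\kappa}},\qquad s_{n+1}-s_n\asymp r_n(1+s_n)^{-\frac1{1+2\kappa}} .$$

Since $s_{n+1}-s_n\le1$, the increments of $(1+s_n)^{(2+2\kappa)/(1+2\kappa)}$ are $\asymp r_n$. Therefore

$$(1+s_n)^{\frac{2+2\kappa}{1+2\kappa}}\asymp1+t_n .$$

Together with Lemma 5.2, this proves the theorem for $\ell_p(\Gamma)$.

Finally, let $X$ be any infinite-dimensional $L^p$ space. Choose disjointly supported unit vectors $e_k^*\in X^*$ for $k\in\Gamma$, and put $\pi x=(\langle e_k^*,x\rangle)_k$. Then $\pi$ maps $X$ onto $\ell_p(\Gamma)$, and $\pi^*$ is an isometry. The vector $\pi J^{-1}\pi^*\xi$ has norm at most $\|\xi\|$, and its pairing with $\xi$ is $\|\xi\|^2$. Hence

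$$\pi J^{-1}\pi^*\xi=J^{-1}\xi. \tag{5.9}$$

So $\pi$ maps the iteration for $A\pi$, started at a preimage of $\bar x$, to the iteration for $A$. The residuals are equal, and $\|x_n\|\ge\|\pi x_n\|$. $\square$

**Remark 5.1.** Since $t_n\le\bar rn$, Theorem 5.1 shows that no bounded choice of steps, adaptive or not, has a worst-case residual exponent above $1/(2+2\mu_p)$. The iterates in the theorem tend to infinity whenever $\sum r_n=\infty$. In $L^4$ and $L^{4/3}$, the sharp residual exponent is $4/9$ and the sharp growth exponent is $1/18$.

**Remark 5.2.** For a fixed constant step $r$, our results determine the exponent of (1.3) only up to $O(rL)$. The lower bound does not cover unbounded steps, such as the self-adaptive rule (4.5) of [18].

## 6. Algorithms for Convex Minimization

The same arguments settle the corresponding question for two classical methods. For a convex function $\varphi$ on $X$, consider steepest descent and the proximal point method:

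$$x_{n+1}=x_n-r_nJ^{-1}\varphi'(x_n), \tag{6.1}$$

$$x_{n+1}=\arg\min_x\Big\{\varphi(x)+\frac1{2r_n}\|x-x_n\|^2\Big\}. \tag{6.2}$$

In a Hilbert space, (6.2) has the rate $O(1/t_n)$, by a theorem of Güler [7].

**Theorem 6.1.** *Let $\varphi$ be a proper, lower semicontinuous convex function on $X$ that attains its minimum.*

1. *If $\varphi$ is $L$-smooth and $r_n=1/\log(n+2)$, then (6.1) satisfies $\varphi(x_n)-\min\varphi=O(n^{-1/(1+2\mu_X)+\varepsilon})$ for every $\varepsilon>0$.*
2. *If $\{r_n\}$ is bounded and $t_n\to\infty$, then (6.2) satisfies $\varphi(x_n)-\min\varphi=O(t_n^{-1/(1+2\mu_X)})$.*

*Proof.* Let $z$ be a minimizer. We may assume that $\varphi(z)=0$ and that $e_n=\varphi(x_n)>0$ for all $n$.

(1) Fix $\sigma<1$ and let $\nu=\mu_X+1/\sigma-1$. For large $n$, Lemma 3.2(1) applies, so $\|x_n-z\|\le De_n^{-\nu}$ for some $D$. Since $\|\varphi'(x_n)\|\ge e_n/\|x_n-z\|$, we get

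$$e_{n+1}\le e_n\big(1-\sigma D^{-2}r_ne_n^{1+2\nu}\big).$$

As in Theorem 4.1, $e_n=O(t_n^{-1/(1+2\nu)})$. Now take $\sigma$ close to $1$.

(2) We have $x_{n+1}=x_n-r_nJ^{-1}g_n$ with $g_n\in\partial\varphi(x_{n+1})$, and $e_1<\infty$. By Lemma 3.2(2), $\|x_n-z\|\le De_n^{-\mu_X}$ for $n\ge1$ and some $D$. With $k=1+2\mu_X$, it follows that

$$e_n\ge e_{n+1}+r_n\|g_n\|^2\ge e_{n+1}\big(1+D^{-2}r_ne_{n+1}^k\big).$$

Since $1-(1+s)^{-k}\ge s/(1+s)$ for $s\ge0$, we obtain

$$e_{n+1}^{-k}-e_n^{-k}\ge\frac{r_n}{D^2+e_1^k\sup_jr_j}.$$

Summation proves (2). $\square$

**Theorem 6.2.** *Let $X$ be an infinite-dimensional $L^p$ space with $p\ne2$, and let $\varepsilon,\bar r,L>0$. There is $\kappa>\max\{0,\mu_p-\varepsilon\}$ with the following property. For each of the methods (6.1) and (6.2), there are a point $x_0$ and a continuous convex function $\varphi$ with $\min\varphi=\varphi(0)=0$ such that*

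$$\varphi(x_n)\asymp(1+t_n)^{-\frac1{1+2\kappa}}$$

*for every sequence of steps in $(0,\bar r]$. For (6.1), the function $\varphi$ is $L$-smooth.*

*Proof.* By (5.9), it suffices to treat $X=\ell_p(\Gamma)$ and then compose $\varphi$ with $\pi$. Let $x_0=\bar x$.

For (6.2), take $\varphi=\omega F$. If $\omega$ is small, then (5.4) holds with $z_n=x_{n+1}$ and $\tau_n=\omega r_n$. Lemma 5.2 gives the claim.

For (6.1), we may rescale $\varphi$ and $\bar r$, and so assume that $L=\|B\|^2$. Take the composition of $B$ with a Moreau envelope,

$$\varphi(x)=\min_{y\in H}\big\{\omega\tilde F(y)+\tfrac12\|Bx-y\|^2\big\}.$$

This function is convex and $\|B\|^2$-smooth. The minimizer $y$ satisfies $Bx-y\in\omega\,\partial\tilde F(y)$, and $\varphi'(x)=B^*(Bx-y)$. By Lemma 5.3, there are $z$ and $\xi\in\partial F(z)$ with

$$\varphi'(x)=\omega\xi,\qquad\|z-x\|\le C\omega,\qquad\omega F(z)\le\varphi(x)\le\omega F(x).$$

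For small $\omega$, Lemma 5.2 applies with $\tau_n=\omega r_n$. $\square$

**Remark 6.1.** With bounded steps, the sharp exponent of both methods in infinite-dimensional $L^p$, $p\ne2$, is therefore $1/(1+2\mu_p)<1$. It equals $4/5$ for $p=4$ and $p=4/3$, and it tends to $1/3$ as $p\to1$ or $p\to\infty$. Over all the spaces considered in this paper, the sharp exponent is thus $1/3$ for (6.1) and (6.2), and $1/4$ for (1.3) on smooth consistent problems.

**Remark 6.2.** For $p>2$, there is an isometric embedding $\iota$ of $\ell_p^*$ into $L^1[0,1]$ [1, Section 6.4]. Let $\pi=\iota^*$. The proof of (5.9) shows that $\pi$ maps sign descent for $\varphi\circ\pi$ in $L^\infty[0,1]$,

$$x_{n+1}=x_n-r_n\|g_n\|_1\operatorname{sgn}g_n,\qquad g_n=\iota\varphi'(\pi x_n),$$

to (6.1) in $\ell_p$. Letting $p\to\infty$, we conclude that sign descent with bounded steps has no worst-case exponent above $1/3$ on smooth convex functions with a minimizer.
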